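\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\sigt}{\widetilde{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\alg}{\textsf{CHARLES}}

\begin{document}

\title{Tight Round Complexity of CHARLES with Greedy Local Steps for Non-Convex Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
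\maketitle

\begin{abstract}
In the over-the-air federated learning algorithm \alg{} of Mao et al., a client inverts its estimated channel and meets its power constraint by taking more local steps. We determine how fast the algorithm converges on smooth non-convex losses when clients stop greedily, at the first feasible step. We consider Rayleigh fading, Gaussian estimation error, at least three clients with equal weights and powers, and learning rates up to the inverse smoothness constant. With optimally chosen constant parameters, reaching a small gradient norm $\epsilon$ takes $\Theta(\epsilon^{-6})$ rounds in the worst case under the original second-moment assumption, and $\Theta(\epsilon^{-5})$ rounds with exact bounded gradients. The bounds match up to absolute constants. They show that estimation error causes no error floor and costs only a constant factor, which we identify. In high dimension, the lower bounds hold up to logarithmic factors even if the learning rate and receive scaling are adapted to all past rounds with full knowledge of the losses.
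\end{abstract}

\section{Introduction}\label{sec:intro}

Over-the-air federated learning (OTA-FL) lets all clients transmit at once, so that the wireless channel adds up their model updates \cite{zhu}. To obtain the correct sum under fading, each client usually divides its update by an estimate of its channel. When that estimate is small, the resulting signal exceeds the power budget. The classical remedy is to silence clients whose channels are weak.

Mao, Yang, Qiu, Liu and Yener \cite{charles} proposed a different remedy, called \alg. A client transmits the \emph{average} of its local gradients, and in a deep fade it keeps training until this average is small enough to send. Their convergence bound leaves the achievable rate open for two reasons. First, as they point out, the bound is infinite when the error in the channel state information (CSI) is Gaussian. Their small-error approximation is finite, but it has a term that does not vanish with the number of rounds $T$. Second, the bound treats the numbers of local steps as given, although the power constraint makes them depend on the channels and the data.

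In this paper, we settle how far that bound can be improved when each client stops at the first feasible step. We work with Rayleigh fading, Gaussian CSI error, $L$-smooth losses and learning rates at most $1/L$. Our contributions are the following.
\begin{itemize}
\item We prove a finite convergence bound that accounts for the random number of local steps. After tuning, the expected squared gradient norm is $O(T^{-1/3})$ under the assumptions of \cite{charles}, and $O(T^{-2/5})$ if the gradients have bounded third moments.

\item For $m\ge3$ clients with equal weights and powers, we prove that no constant parameters do better. The rate $T^{-2/5}$ cannot be improved even with exact gradients and perfect CSI. At high accuracy the round complexity is tight in all of its parameters. CSI error multiplies it by $1+\sigt_h^2/\sigma_h^2$, where $\sigt_h^2$ and $\sigma_h^2$ are the error and channel variances.

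\item For each small target accuracy, we construct one high-dimensional instance on which the lower bound holds, up to logarithmic factors, for every rule that tunes the learning rate and receive scaling from past rounds. The rule may know the losses.
\end{itemize}

\section{Related Work}\label{sec:related}

\alg{} builds on the joint computation and power control of Yang et al.\ \cite{acpc}, who suggest finding the number of local steps greedily or by trial and error. They obtain an $O(1/\sqrt{mT})$ rate without fading and state that it carries over to fading with known CSI. Our lower bounds rule this out for the first-feasible rule.

Truncated channel inversion was studied in \cite{zhu}. Yao et al.\ \cite{yao} analyzed it under Gaussian CSI error. They showed that the error rescales the mean update and that the aggregation weights have infinite variance without truncation. We use their decomposition of these weights, and a factor like our $1+\sigt_h^2/\sigma_h^2$ appears in their upper bound. Rates of order $T^{-1/2}$ under fading have also been obtained with client memory \cite{wen} and with norm reports and implicit gossip \cite{xiang}. Ma et al.\ \cite{ma} bound the effect of imperfect CSI through the aggregation error. These works analyze other transmission rules. We know of no earlier tight rate for \alg{} (see Table~\ref{tab:related}).

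The bias that we exploit is related to that of gradient clipping. Koloskova et al.\ \cite{koloskova} used two-point noise to show that clipping at a large level $c$ displaces the fixed points of stochastic gradient descent (SGD) by order $\sigma^2/c$. We borrow that noise. Client heterogeneity is also known to bias clipped updates \cite{zhang}. Nekrasova et al.\ \cite{nekrasova} treat a fixed clipping level and arbitrary deterministic step sizes. Like us, they use a Huber function whose slope is smaller than the bias. Drori and Shamir \cite{drori} proved $\Omega(\epsilon^{-4})$ bounds for SGD by combining a gentle slope with coordinates that collect noise. Their objective for general step sizes depends on the step-size rule. In our setting the threshold is random and tunable, the channel noise grows with it, and exceeding it triggers local training.

\begin{table}[t]
\caption{Tuned rates for the squared gradient norm under Rayleigh fading and Gaussian CSI error.}
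\label{tab:related}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Analysis} & Deep fades & Rate\\ \hline
Yao et al.\ \cite{yao} & truncation & $O(T^{-1/2})$\\ \hline
Mao et al.\ \cite{charles} & local steps & bound is infinite\\ \hline
\textbf{Here}, second moments & greedy local steps & $\Theta(T^{-1/3})$\\ \hline
\textbf{Here}, exact gradients & greedy local steps & $\Theta(T^{-2/5})$\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Federated Learning Model}

A server and $m$ clients minimize $F=\sum_{i=1}^m\alpha_iF_i$ over $\mathbb{R}^d$, where the weights $\alpha_i>0$ sum to one. The initial model satisfies $F(\x_0)-\inf F\le\Delta_F$. In round $t$, client $i$ sets $\x^i_{t,0}=\x_t$ and runs
\[
\x^i_{t,k+1}=\x^i_{t,k}-\eta_t\nabla F_i(\x^i_{t,k},\xi^i_{t,k}),\quad 0\le k<\tau^i_t,
\]
with independent samples $\xi^i_{t,k}$ from its own distribution. We write $\gb^i_t=(\x_t-\x^i_{t,\tau^i_t})/(\eta_t\tau^i_t)$ for its average gradient.

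\subsection{Communication Model}

The downlink is error-free. The uplink gain is $h^i_t\sim\mathcal{CN}(0,\sigma_h^2)$, and the client knows $\hh^i_t=h^i_t+\Delta^i_t$, where $\Delta^i_t\sim\mathcal{CN}(0,\sigt_h^2)$. Gains, errors, samples and receiver noise are independent across clients and rounds and of each other. Perfect CSI is the case $\sigt_h=0$. Given a receive scaling $\beta_t>0$, the client sends
\[
\z^i_t=\frac{\beta_t\alpha_i}{\tau^i_t\hh^i_t}\big(\x^i_{t,\tau^i_t}-\x_t\big),\qquad \|\z^i_t\|^2\le P_i .
\]
The server keeps the real part of the received signal:
\[
\x_{t+1}=\x_t+\frac1{\beta_t}\Big(\mathrm{Re}\sum_ih^i_t\z^i_t+\w_t\Big),\quad \w_t\sim\mathcal N(\mathbf0,\sigma_c^2\mathbf I_d).
\]

In \cite{charles}, $\tau^i_t$ is obtained from the power constraint, but the choice among feasible values is left open. Throughout, we use the \emph{greedy rule}: $\tau^i_t$ is the smallest positive integer that meets the constraint. If there is none, we set $\z^i_t=\gb^i_t=\mathbf0$.

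Let $\widehat\sigma^2=\sigma_h^2+\sigt_h^2$ and $\rho=\sigma_h^2/\widehat\sigma^2$. We call the system \emph{symmetric} if $\alpha_i=1/m$ and $P_i=P$. Its signal-to-noise ratio per coordinate is then $\SNR=\sigma_h^2P/(d\sigma_c^2)\in(0,\infty)$.

\section{The Convergence Rate of \alg}\label{sec:results}

We first rewrite the algorithm. Put $A^i_t=|\hh^i_t|/\widehat\sigma$, so that $\Prb(A^i_t>x)=e^{-x^2}$. The Gaussian variable $h^i_t-\rho\hh^i_t$ is independent of $\hh^i_t$ and has variance $\widehat\sigma^2\rho(1-\rho)$. Hence
\begin{equation}\label{eq:R}
R^i_t:=\mathrm{Re}\frac{h^i_t}{\hh^i_t}=\rho+\sqrt{\frac{\rho(1-\rho)}2}\,\frac{Z^i_t}{A^i_t},
\end{equation}
where $Z^i_t\sim\mathcal N(0,1)$ is independent of $(A^i_t,\gb^i_t)$. The update and the power constraint become
\begin{gather}
\x_{t+1}=\x_t-\eta_t\sum_i\alpha_iR^i_t\gb^i_t+\frac{\w_t}{\beta_t},\label{eq:update}\\
\|\gb^i_t\|\le c^i_tA^i_t,\qquad c^i_t:=\frac{\widehat\sigma\sqrt{P_i}}{\alpha_i\eta_t\beta_t}.\label{eq:threshold}
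\end{gather}
We make two assumptions.

\begin{assum}[Smoothness]\label{a:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Unbiased Gradients with a Bounded Moment]\label{a:moment}
For some $p\in[2,\infty]$ and all $i,\x$, we have $\E\nabla F_i(\x,\xi)=\nabla F_i(\x)$ and $(\E\|\nabla F_i(\x,\xi)\|^p)^{1/p}\le G$. For $p=\infty$ this is an almost sure bound.
\end{assum}

The case $p=2$ gives the three assumptions of \cite{charles}, with variance bound $\sigma^2=G^2$. We write $q=\min\{p,3\}$ and $\ln_+=\max\{\ln,0\}$.

\subsection{Upper Bound}

\begin{theorem}[Convergence Bound]\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:moment}, with constant $\eta\le1/L$ and $\beta$, and hence constant $c^i_t=c_i$,
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\x_t)\|^2\le
\underbrace{\frac{2\Delta_F}{\rho\eta T}}_{\text{optimization}}
+\underbrace{\frac{Ld\sigma_c^2}{\rho\eta\beta^2}}_{\text{channel noise}}\\
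+\underbrace{L\eta G^2\sum_i\alpha_i^2\Big(1+\ln_+\frac{c_i}G\Big)}_{\text{variance}}
+\underbrace{\Big(\sum_i\frac{2\alpha_iG^q}{c_i^{q-1}}\Big)^2}_{\text{stopping bias}}.
\end{multline*}
\end{theorem}

\begin{proof}[Proof Sketch]
The weight $R^i_t$ has infinite variance when $\rho<1$, because $A^i_t$ can be small. But then \eqref{eq:threshold} forces $\gb^i_t$ to be small too, and the product has finite variance. The bias comes only from rounds in which the first gradient is infeasible. All full proofs are in Section~\ref{sec:proof}.
\end{proof}

A large threshold $c_i$ reduces the bias but amplifies the channel noise. For a symmetric system, balancing the two leads to the quantity
\begin{equation}\label{eq:Teps}
T_\epsilon:=\frac{1+\sigt_h^2/\sigma_h^2}{m^2\,\SNR}\cdot\frac{L\Delta_F}{\epsilon^2}\Big(\frac G\epsilon\Big)^{\frac{2q}{q-1}}.
\end{equation}
Below, $C_0$ denotes a sufficiently large number that depends only on $(m,\rho,\SNR)$.

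\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:moment}, in a symmetric system with $G/\epsilon\ge C_0$, there are constants $\eta\le1/L$ and $\beta$ such that every $T\ge3600\,T_\epsilon$ satisfies
\[
\min_{t<T}\E\|\nabla F(\x_t)\|^2\le\epsilon^2/2 .
\]
In particular, $\min_{t<T}\|\nabla F(\x_t)\|\le\epsilon$ with probability at least $1/2$.
\end{corollary}

\subsection{Lower Bounds}

An \emph{instance} consists of losses satisfying Assumptions~\ref{a:smooth}--\ref{a:moment} and an initial point with gap at most $\Delta_F$. In our instances every $F_i$ is bounded below and every $\tau^i_t$ is finite. For $p\ge3$ the gradients are exact.

\begin{theorem}[Constant Parameters]\label{thm:const}
There is an absolute constant $C_1$ with the following property. Consider a symmetric system with $m\ge3$ and $d=3$, and let $\min\{L\Delta_F/\epsilon^2,G/\epsilon\}\ge C_0$. There is an instance such that, for all constant $\eta\in(0,1/L]$ and $\beta>0$ and all $t\le T_\epsilon/C_1$,
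\[
\Prb\big(\|\nabla F(\x_t)\|\le\epsilon\big)<1/2 .
\]
In particular, $\E\|\nabla F(\x_t)\|^2>\epsilon^2/2$ for all such $t$.
\end{theorem}

\begin{proof}[Proof Sketch]
The model has coordinates $(u,v,y)$. To become stationary, it must descend a long gentle slope in $u$ and have $v$ and $y$ near zero. At least two thirds of the clients push $v$ one way. The others push back harder and therefore hit the power constraint more often. If the threshold is small, the resulting bias drives $v$ away. If it is large, channel noise spreads $y$ unless the learning rate is tiny, and then the descent is slow.
\end{proof}

This argument leaves an escape: the server could descend with large steps and only afterwards bring $v$ and $y$ back. The next theorem closes it. A \emph{tuning policy} chooses $\eta_t\in(0,1/L]$ and $\beta_t>0$ before the channels of round $t$ are drawn. It may be randomized, and it may use the losses and all samples, channels and noise from earlier rounds.

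\begin{theorem}[Adaptive Parameters]\label{thm:adapt}
Let $\ell=\ln(e+L\Delta_FG/\epsilon^3)$ and $T=\lfloor T_\epsilon/\ell^3\rfloor$. Consider a symmetric system with $m\ge3$ and $d\ge T^6$, and let $\min\{L\Delta_F/\epsilon^2,G/\epsilon\}\ge C_0\ell^2$. There is an instance on which every tuning policy satisfies
\[
\Prb\Big(\min_{t\le T}\|\nabla F(\x_t)\|\le\epsilon\Big)\le\frac1{10}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We replace $y$ by a vector $\y$. Whenever $(v,\y)$ leaves a small ball, the slope in $u$ turns into a staircase with flat treads. Progress across the treads therefore requires local iterates inside the ball. We show that, over any window of about $(G/\epsilon)^{2q/(q-1)}$ rounds, the sum of the effective step sizes is bounded by the net displacement of $(v,\y)$. Thus no policy can linger near the ball, and on average it crosses only polylogarithmically many treads per window. There are of order $L\Delta_F/\epsilon^2$ treads.
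\end{proof}

These results have three consequences in the regime of Theorem~\ref{thm:const}.

1) \emph{The rate.} The worst-case round complexity with constant parameters is $\Theta(T_\epsilon)$. With the other parameters fixed, the best possible bound on $\min_t\E\|\nabla F(\x_t)\|^2$ is therefore $\Theta(T^{-(q-1)/(2q-1)})$. The exponent rises from $1/3$ at $p=2$ to $2/5$ at $p=3$. It then stops rising, because a Rayleigh amplitude falls below $x$ with probability about $x^2$.

2) \emph{The cost of imperfect CSI.} Estimation error changes the complexity by the factor $1+\sigt_h^2/\sigma_h^2$, up to absolute constants. It leaves the exponent unchanged.

3) \emph{The value of the extra steps.} The proof of Theorem~\ref{thm:upper} also applies to a client that stays silent whenever its first gradient is infeasible. In the worst case, greedy local training thus gains at most a constant factor over silence. Moreover, for $p=\infty$ a client could use $c_i=G$ and send one gradient exactly when $A^i_t\ge1$. This is truncated inversion \cite{zhu,yao}. It meets the same power constraint, and its update has mean $-\eta\rho e^{-1}\nabla F$ and second moment $O(\eta^2G^2)$. The standard SGD analysis then gives $O(\epsilon^{-4})$ rounds, polynomially fewer than $T_\epsilon$.

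The lower bounds concern the greedy rule and the update \eqref{eq:update}. They do not cover other choices of $\tau^i_t$, or a server that sees the current channels before choosing $\beta_t$. As in \cite{charles}, only the gap of the global loss is bounded. In our instances the individual clients have large gaps, and their local runs in deep fades are long.

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case round complexity of \alg{} with greedy local steps and constant parameters, for symmetric systems with at least three clients and at high accuracy. Gaussian CSI error costs only a constant factor. The exponent is set by the bias that arises when the size of a gradient decides whether it is sent unchanged. In high dimension, tuning from past rounds saves at most logarithmic factors. Whether it can save more in low dimension remains open.

\onecolumn
\allowdisplaybreaks

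\section{Proof}\label{sec:proof}

We write $\E_t$ for expectation given all earlier rounds and the choice of $(\eta_t,\beta_t)$. We drop indices when they are clear. The notation $\lesssim$ hides absolute constants, except in Section~\ref{sec:adapt}. From \eqref{eq:R} and $\E[1/A]=\sqrt\pi$,
\begin{equation}\label{eq:Rfacts}
\E_t[R\gb]=\rho\,\E_t\gb,\qquad |R|A\le A+|Z|,\qquad \E|R|\le3,\qquad \Prb(A<x)\le x^2 .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}

Let $\g$ be the first stochastic gradient of client $i$ in round $t$. If $\|\g\|\le c_iA$, then $\gb=\g$. Otherwise $\|\gb\|\le c_iA<\|\g\|$. In both cases $\|\gb\|\le\min\{\|\g\|,c_iA\}$. Since $\g$ and $A$ are independent and $\min\{1,x^2\}\le x^{q-1}$,
\begin{equation}\label{eq:bias}
\|\E_t\gb-\nabla F_i(\x_t)\|\le2\,\E_t\big[\|\g\|\one\{c_iA<\|\g\|\}\big]\le2\,\E_t\Big[\|\g\|\min\Big\{1,\frac{\|\g\|^2}{c_i^2}\Big\}\Big]\le\frac{2G^q}{c_i^{q-1}} .
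\end{equation}
Jensen's inequality, applied conditionally on $A$, gives
\[
\E_t\frac{\|\gb\|^2}{A^2}\le\E\min\Big\{\frac{G^2}{A^2},c_i^2\Big\}\le\int_0^{c_i^2}\min\Big\{1,\frac{G^2}x\Big\}dx\le G^2\Big(1+2\ln_+\frac{c_i}G\Big).
\]
By \eqref{eq:R}, it follows that $\E_t\|R\gb\|^2\le\rho G^2(1+\ln_+(c_i/G))$. Put $\boldsymbol\mu=\sum_i\alpha_i\E_t\gb^i$. Smoothness and independence across clients yield
\[
\E_tF(\x_{t+1})\le F(\x_t)-\eta\rho\langle\nabla F(\x_t),\boldsymbol\mu\rangle+\frac{L\eta^2}2\Big(\rho^2\|\boldsymbol\mu\|^2+\rho G^2\sum_i\alpha_i^2\Big(1+\ln_+\frac{c_i}G\Big)\Big)+\frac{Ld\sigma_c^2}{2\beta^2}.
\]
Substitute $2\langle\nabla F,\boldsymbol\mu\rangle=\|\nabla F\|^2+\|\boldsymbol\mu\|^2-\|\boldsymbol\mu-\nabla F\|^2$. The coefficient of $\|\boldsymbol\mu\|^2$ is nonpositive because $L\eta\rho\le1$. Applying \eqref{eq:bias}, summing over $t$ and dividing by $\eta\rho T/2$ proves Theorem~\ref{thm:upper}.

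For the corollary, put $c=G(5G/\epsilon)^{1/(q-1)}$ and $\eta=m^2\SNR\,\epsilon^2/(12Lc^2)$, and choose $\beta$ so that $c_i=c$. The bias term is $4\epsilon^2/25\le\epsilon^2/6$. The channel noise term is $L\eta c^2/(m^2\SNR)=\epsilon^2/12$. For large $C_0$, the variance term is at most $\epsilon^2/12$ and $\eta\le1/L$. The optimization term is at most $\epsilon^2/6$ once $T\ge144L\Delta_Fc^2/(\rho m^2\SNR\,\epsilon^4)$, and this threshold is at most $3600\,T_\epsilon$. The last claim follows from Markov's inequality. \qed

\subsection{The Hard Instance}

The construction has two parameters, a real $K\ge1$ and an integer $T\ge2$. It also uses a small absolute constant $\gamma_0$. Set
\[
N=\Big\lfloor\frac{\gamma_0L\Delta_F}{20\epsilon^2}\Big\rfloor,\qquad a=\frac G{12\epsilon},\qquad M=\Big(\frac{a^q}K\Big)^{1/(q-1)},\qquad H=T^4,\qquad D=100\,aMT^7 .
\]

\emph{Global loss.} Write $\X=(u,\ze)$ with $\ze=(v,\y)\in\mathbb R\times\mathbb R^{d-2}$, and let $r=\|\ze\|$. Superscripts $u,v,y$ denote components of a vector, and $\perp$ denotes its $(u,\y)$ part. The intervals $[4j,4j+1]$ with integer $j<N$ are called \emph{ramps}. Let $\omega_0(u)=8\sin^2(\pi u)$ on the ramps and $\omega_0=0$ elsewhere. Let $\omega_1(u)=\min\{1,(4N+1-u)_+\}$. The integral of $\omega_0$ over a ramp is $4$, so
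\[
Q(u):=4+\int_0^u(\omega_1-\omega_0)\in[0,5].
\]
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
\Phi(\X)=-\int_0^u\omega_0(x)\,dx-\chi(r)Q(u)+\int_0^r\min\{x,1\}\,dx .
\]
Then $\Phi(\mathbf0)-\inf\Phi\le4N+1$, and
\[
\partial_u\Phi=-(1-\chi(r))\,\omega_0(u)-\chi(r)\,\omega_1(u)\le0,\qquad \partial_r\Phi=\min\{r,1\}-\chi'(r)Q(u)\ge\min\{r,1\}.
\]
Consequently,
\begin{equation}\label{eq:stationary}
\|\nabla\Phi(\X)\|<1\quad\Longrightarrow\quad r<1\ \text{ and }\ u>4N .
\end{equation}
The norm and the Lipschitz constant of $\nabla\Phi$ are at most an absolute constant $b\ge8$. Also, $\nabla_{\ze}\Phi$ equals $\ze$ times a number in $[0,b]$. We require $\gamma_0\le1/(2b)$, and Lemma~\ref{lem:potential} imposes one further absolute bound on $\gamma_0$. In both theorems a large $C_0$ ensures $N\ge1$ and $a\ge2500\max\{K,b\}$, so that $M\ge50a$.

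\emph{Local losses.} Let $m_-=\lfloor m/3\rfloor$ and $\theta=(m-m_-)/m_-\in[2,4]$. Let $\delta=K/M$ if $p<3$, and $\delta=0$ if $p\ge3$. The $m-m_-$ \emph{positive} clients have the constant sample $\xi=a$. The $m_-$ \emph{negative} clients have
\[
\xi=-\theta a-M(J-\delta),\qquad J\sim\mathrm{Bernoulli}(\delta).
\]
A sample with $J=1$ is a \emph{spike}. Let $a_i$ be the value of $|\xi|$ at client $i$ when there is no spike. The samples of one client all have the same sign, and $|\xi|\ge a_i\ge a$. Define $\psi$ by $\psi(0)=0$ and $\psi'(v)=\min\{1,(2-|v|/D)_+\}$. The instance is
\[
F_i(\x,\xi)=\frac{4\epsilon^2}{\gamma_0L}\big(\Phi(\X)+\xi\psi(v)\big),\qquad \X=\frac{\gamma_0L}{2\epsilon}\,\x,\qquad \x_0=\mathbf0 .
\]
The means of the clients' samples sum to zero. Hence $\nabla F(\x)=2\epsilon\nabla\Phi(\X)$, and the initial gap is at most $\Delta_F$. Each loss is bounded below, and its smoothness constant is at most $\gamma_0L(b+1)\le L$. Finally, $|\xi|+b\le5a+MJ$, and the $L^p$ norm of $MJ$ is at most $a$. So Assumption~\ref{a:moment} holds with $2\epsilon\cdot6a=G$.

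\emph{Rescaled dynamics.} From now on gradients are measured in units of $2\epsilon$. Put
\[
\gamma_t=\gamma_0L\eta_t\le\gamma_0,\qquad C_t=\frac{c^i_t}{2\epsilon},\qquad s_t=\gamma_tC_t,\qquad \kappa_t=\min\Big\{1,\frac{C_t}a\Big\},\qquad \nu^2=\frac\rho{m^2\SNR}.
\]
A local step subtracts $\gamma_t(\nabla\Phi+\xi\psi'(v)\mathbf e_v)$ from $\X$, where $\mathbf e_v$ is the unit vector along $v$. The run stops when $\|\gb\|\le C_tA$. The server update is
\[
\X_{t+1}=\X_t+\dd_t+s_t\n_t,\qquad \dd_t=-\frac{\gamma_t}m\sum_iR^i_t\gb^i_t,\qquad \n_t\sim\mathcal N\Big(\mathbf0,\frac{\nu^2}d\mathbf I_d\Big).
\]
With $Y_t=\frac1m\sum_i(A^i_t+|Z^i_t|)$, we always have
\begin{equation}\label{eq:always}
\|\dd_t\|\le s_tY_t,\qquad \|\gb^\perp\|\le b .
\end{equation}

\subsection{One Round on the Hard Instance}

Consider one local run. In the next lemma, $\X_0,\dots,\X_\tau$ denote its local iterates. The run is \emph{short} if $|v_k|\le D$ for all $k<\tau$, and \emph{long} otherwise. It \emph{visits the ball} if $r_k<2$ for some $k<\tau$.

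\begin{lemma}\label{lem:local}
Every local run terminates almost surely. If $r_0\le H$, the following hold.
\begin{enumerate}
\item[(a)] $0\le u_\tau-u_0\le6$.
\item[(b)] In a short run, $\mathrm{sgn}(\xi)\,\gb^v\ge a_i-b$, and $\|\ze_k-\ze_0\|$ is nondecreasing for $k\le\tau$.
\item[(c)] In a long run, $\mathrm{sgn}(\xi)\,\gb^v\ge CA/\sqrt2$ and $\|\gb^\perp\|\le CA/(aT^3)$.
\item[(d)] If the run does not visit the ball, then $|\gb^u|\le216\sqrt{\omega_0(u_0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the symmetry $v\mapsto-v$, assume $\xi>0$. Since $\gamma b\le1/2$, each step multiplies $\y$ by a number in $[0,1]$. The coordinate $u$ is nondecreasing and stops moving beyond $4N+1$. Each step has length at most $2M$, and $|v|$ does not increase from a point with $|v|\ge2D$. The iterates are therefore bounded. So the average gradient tends to zero, and the run terminates because $A>0$.

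Now let $r_0\le H$. From a point with $|v|\le D$, the coordinate $v$ decreases by at least $\gamma(a_i-b)\ge\gamma a/2$. Together with the shrinking of $\y$, this proves (b). From any point, $v$ increases by at most $\gamma b\le1$. Thus $v$ decreases until it is below $-D$, and afterwards it never exceeds $-D+1$.

It follows that at most $1+8/(\gamma a)$ iterates have $r<2$. The steps from these iterates move $u$ by at most $\gamma b+8b/a\le1$ in total. Every other step moves $u$ only from a ramp. Let $u^*\le u_0+4$ be the first point of $4\mathbb Z+1$ with $u^*\ge u_0$. The first iterate with $u\ge u^*$ has $u\le u^*+1/2$. Since $\omega_0=0$ on $[u^*,u^*+3]$, the run never passes $u^*+3/2$. This proves (a).

In a long run, $v_0-v_\tau\ge D/2$, so $\tau\ge D/(4M)\ge10$. Also $\|\X_\tau^\perp-\X_0^\perp\|\le H+6$. Hence $\|\gb^\perp\|\le2(H+6)\|\gb\|/D\le CA/(aT^3)$. Because step $\tau-1$ was infeasible,
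\[
\gamma(\tau-1)CA<\|\X_{\tau-1}-\X_0\|\le(v_0-v_\tau)+H+6+2M\le1.1\,(v_0-v_\tau).
\]
Therefore $\gb^v\ge(0.9/1.1)\,CA$, which proves (c).

For (d), let $\varphi_k=\sqrt{\omega_0(u_k)}$, so that $u_{k+1}=u_k+\gamma\varphi_k^2$. If $\varphi_0=0$, then $u$ never moves. Otherwise, since $\sqrt{\omega_0}$ is $9$-Lipschitz, $\varphi_{k+1}\le\varphi_k+9\gamma\varphi_k^2$. By induction, $\varphi_k\le2\varphi_0$ while $\gamma k\le1/(36\varphi_0)$. If $\gamma\tau\le1/(36\varphi_0)$, then $|\gb^u|\le4\varphi_0^2\le12\varphi_0$. If not, (a) gives $|\gb^u|\le6/(\gamma\tau)\le216\varphi_0$.
\end{proof}

A short run has $CA\ge\|\gb\|\ge a/2$. Combining this with (c), \eqref{eq:always} and \eqref{eq:Rfacts}, we obtain on $\{r_t\le H\}$
\begin{equation}\label{eq:perp}
\|\gb^\perp\|\le\min\Big\{b,\frac{2bC_tA}a\Big\},\qquad
\E_t\|R\gb^\perp\|\lesssim\kappa_t,\qquad
\|\E_t\dd_t^\perp\|\lesssim\rho\gamma_t\kappa_t,\qquad
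\|\dd_t^\perp\|\lesssim\frac{s_tY_t}a .
\end{equation}
The next lemma shows that every threshold up to $M/2$ creates a drift in $v$. For large $K$, this drift is much faster than the mean motion of the other coordinates.

\begin{lemma}\label{lem:drift}
On $\{r_t\le H\}$, we have $\E_t\dd_t^v\le\rho\gamma_t\kappa_t\big(2b-\frac K{500}\one\{C_t\le M/2\}\big)$.
\end{lemma}

\begin{proof}
Let $E_+$ and $E_-$ be the values of $\E_t\gb^v$ at a positive and a negative client. Then $\E_t\dd^v=-\rho\gamma\frac{m_-}mB$, where $B=\theta E_++E_-$ and $\frac15\le\frac{m_-}m\le\frac13$. It suffices to show that
\begin{equation}\label{eq:B}
B+5b\kappa\ge\frac{K\kappa}{100}\one\{C\le M/2\}.
\end{equation}
We use $\E\min\{z,CA\}=\int_0^ze^{-x^2/C^2}dx$ and $e^{-a^2/(2C^2)}\le\kappa$. By Lemma~\ref{lem:local}(b) and (c),
\[
E_+\ge\E\min\{a-b,CA/\sqrt2\}\ge\int_0^ae^{-2x^2/C^2}dx-b\kappa .
\]
At a negative client, $\|\gb\|$ is at most $CA$ and at most the norm of the first gradient. That norm is at most $\theta a+b-M\delta+MJ$. Since $\theta a+b\le5a$,
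\[
-E_-\le\int_0^{\theta a+b-M\delta}e^{-x^2/C^2}dx+\delta\min\{M,C\}
\le\theta\int_0^ae^{-\theta^2x^2/C^2}dx+b\kappa-M\delta e^{-25a^2/C^2}+\delta\min\{M,C\}.
\]
The difference $e^{-2x^2/C^2}-e^{-\theta^2x^2/C^2}$ is nonnegative, and it is at least $2e^{-4}x^2/C^2$ for $x\le C$. Therefore
\[
B+5b\kappa\ge\frac{\min\{a,C\}^3}{50C^2}+M\delta\Big(e^{-25a^2/C^2}-\min\Big\{1,\frac CM\Big\}\Big).
\]
If $C\le a$, the right side is at least $C/50-\delta C\ge a\kappa/100$, which gives \eqref{eq:B}. If $C>a$, use $e^{-x}\ge1-x$ and $M\delta\le K\le a/2500$. The right side is then at least
\[
\frac{a^3}{100C^2}+M\delta\Big(1-\frac CM\Big)_+\ge0 .
\]
For $C\le M/2$, the first term is at least $K/25$ when $p\ge3$, and the second is at least $K/2$ when $p<3$.
\end{proof}

We measure progress along the staircase by a potential $U$. For each integer $j$, let $U(u)=\max\{j,0\}+2-(u-4j)$ on $[4j-1,4j+2]$, and interpolate linearly between these intervals. Then $U$ is nonnegative and $4$-Lipschitz, $U(0)=2$, and $U\ge N$ on $[4N,\infty)$. Its slope is $-1$ within distance $1$ of each ramp. So for $u$ on a ramp and all real $x$,
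\begin{equation}\label{eq:U}
U(u+x)\le U(u)-x+5(|x|-1)_+ .
\end{equation}

\begin{lemma}\label{lem:potential}
If $\gamma_0$ is a small enough absolute constant, then on $\{r_t\le H\}$,
\[
\E_tU(u_{t+1})-U(u_t)\lesssim\frac{K\gamma_t\kappa_t}{1+r_t}+s_t\Big(\frac1{T^3}+\frac\nu{\sqrt d}\Big).
\]
\end{lemma}

\begin{proof}
We have $u_{t+1}=u_t+\frac\gamma m\sum_iR^i|(\gb^i)^u|+s\,\n^u$. We split the sum by the type of run and use the Lipschitz property of $U$. By Lemma~\ref{lem:local}(c) and \eqref{eq:Rfacts}, the long runs and the noise contribute $O(s(T^{-3}+\nu/\sqrt d))$. Two types remain.

\emph{Short runs that visit the ball.} We show that they contribute $O(K\kappa/(1+r_t))$ to $\E_t|R\gb^u|$. For $r_t\le4$ this follows from \eqref{eq:perp}. For $r_t>4$, such a run has $\tau>1$, and Lemma~\ref{lem:local}(b) gives $\gamma\tau\|\gb\|\ge r_t-2\ge r_t/2$. By Lemma~\ref{lem:local}(a), $|\gb^u|\le12\|\gb\|/r_t$. So it suffices to prove
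\[
\E_t\big[|R|\,\|\gb\|\,\one\{\text{short},\ \tau>1\}\big]\lesssim K\kappa .
\]
Runs that begin with a spike contribute at most $\delta\,\E[|R|\min\{2M,CA\}]\lesssim\delta\min\{M,C\}\le K\kappa$. For the other runs, Lemma~\ref{lem:local}(b) and the infeasibility of the first step give $a_i-b\le CA<a_i+b$. Thus $A$ lies in an interval of length $2b/C$ inside $[a/(2C),\infty)$. Since $|R|\|\gb\|\le C(A+|Z|)$ and $A$ has density $2xe^{-x^2}$, these runs contribute at most
\[
2b\sup_{x\ge a/(2C)}2x(1+x)e^{-x^2}\lesssim\kappa .
\]

\emph{Short runs that do not visit the ball.} Let $f_i=|(\gb^i)^u|$ for such a run, and $f_i=0$ otherwise. We show that $\E_tU(u_t+\frac\gamma m\sum_iR^if_i)\le U(u_t)$. If $r_t<2$ or $\omega_0(u_t)=0$, every $f_i$ vanishes. Otherwise $u_t$ is on a ramp. By \eqref{eq:U} and convexity, the expected change of $U$ is at most
\begin{equation}\label{eq:outside}
\frac1m\sum_i\big(-\rho\gamma\,\E_tf_i+5\Gamma_i\big),\qquad
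\Gamma_i:=\E_t(\gamma|R^i|f_i-1)_+\le\E_t\Big(\frac{\gamma\sqrt\rho\,f_i|Z|}A-\frac12\Big)_+ .
\end{equation}
The last inequality uses $\gamma\rho f_i\le1/2$.

If $C\le5a$, then $f_i>0$ implies $A\ge1/10$. Using $(x-\frac12)_+\le x^2$, we get $\Gamma_i\le100\,b\rho\gamma^2\E_tf_i$.

If $C>5a$, use $\E(x/A-\frac12)_+\le\int_{1/2}^\infty x^2z^{-2}dz=2x^2$ and Lemma~\ref{lem:local}(d) to get $\Gamma_i\lesssim\rho\gamma^2\omega_0(u_t)$. With probability at least $1/(2e)$, the first sample is not a spike and $A\ge1$. In that event $\tau=1$ and $f_i=\omega_0(u_t)$. Hence $\omega_0(u_t)\le2e\,\E_tf_i$.

In both cases $\Gamma_i\lesssim\rho\gamma^2\E_tf_i$, with a constant that does not depend on $\gamma_0$. So the sum in \eqref{eq:outside} is nonpositive for small $\gamma_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

Take $T=\lceil T_\epsilon\rceil$. We will choose $K$ to be an absolute constant, and until then the implied constants do not depend on it. The parameters $\gamma,C,s,\kappa$ are constant in time. Put $\lambda=\rho\gamma\kappa\le1$. Suppose that for some $t\le T$ the event $\mathcal E=\{\|\nabla F(\x_t)\|\le\epsilon\}$ has probability at least $1/2$. We show that $t\gtrsim T_\epsilon$. By \eqref{eq:stationary}, $t\ge1$, and on $\mathcal E$ we have $u_t>4N$ and $|v_t|,|y_t|<1$.

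Conditioning on everything except the last noise term gives $\Prb(|y_t|<1)\lesssim1/(\nu s)$. Hence $\nu s\lesssim1$. By \eqref{eq:always}, $\E\max_{k\le T}r_k\lesssim T(1+1/\nu)$. For large $C_0$, the event $\mathcal H=\{\max_{k\le T}r_k\le H\}$ therefore has probability at least $0.95$.

Let $n=\min\{t,\lceil1/\lambda\rceil\}$, so that $n\lambda\le2$. We may assume that $a\nu$ is as large as we wish. Split each increment, multiplied by $\one\{r_k\le H\}$, into its conditional mean and a martingale difference. Apply \eqref{eq:always}, \eqref{eq:perp}, Lemma~\ref{lem:drift} and Chebyshev's inequality. With suitable constants, each of the following holds on $\mathcal H$ outside an event of probability $0.05$:
\begin{align}
u_t&\lesssim t\lambda+\nu s\sqrt t,\label{eq:cu}\\
v_t&\le t\lambda\Big(2b-\frac K{500}\one\{C\le M/2\}\Big)+O\big((1+\nu)s\sqrt t\big),\label{eq:cv}\\
\Big|\sum_{k=t-n}^{t-1}\dd_k^y\Big|&\lesssim n\lambda+\frac{s\sqrt n}a .\label{eq:cy}
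\end{align}
The last $n$ noise terms are independent of $y_{t-n}$. So with probability at least $0.95$,
\begin{equation}\label{eq:anti}
\Big|y_{t-n}+s\sum_{k=t-n}^{t-1}\n_k^y\Big|\gtrsim\nu s\sqrt n .
\end{equation}
Some outcome in $\mathcal E\cap\mathcal H$ thus satisfies all four bounds. For this outcome, \eqref{eq:cy} and \eqref{eq:anti} give $\nu s\sqrt n\lesssim1$, and hence $\nu^2s^2\lesssim\lambda+1/t$. Then \eqref{eq:cu} gives $N\lesssim1+t\lambda$. Since $N$ is large,
\begin{equation}\label{eq:two}
t\lambda\gtrsim N,\qquad \nu^2s^2\lesssim\lambda .
\end{equation}
Dividing \eqref{eq:cv} by $t\lambda$ now yields $K\one\{C\le M/2\}\lesssim1+(1+1/\nu)/\sqrt N\lesssim1$. Choose $K$ to exceed this last absolute constant. Then $C>M/2$, so $s=\gamma C\ge\lambda M/(2\rho)$. By \eqref{eq:two}, $\lambda\lesssim\rho^2/(\nu M)^2$ and
\[
t\gtrsim\frac{N\nu^2M^2}{\rho^2}=\frac{NM^2}{\rho m^2\SNR}\gtrsim T_\epsilon .
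\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{sec:adapt}

Here the implied constants may depend on $(m,\rho,\SNR)$, and $o(1)$ refers to the limit $C_0\to\infty$. In this limit $\ell,T\to\infty$, while $a,N\gtrsim\ell^2$. Take $T$ as in the theorem, and set
\[
K=\ell^{3/5},\qquad T_0=\lfloor M^2\ell^{-1/10}\rfloor .
\]
Then $\ln T\lesssim\ell$, $\ln T_0\lesssim\ell$, and $T/T_0\lesssim NK^2\ell^{1/10-3}=N\ell^{-17/10}$. Fix a policy and define the stopping time
\[
t_*=\min\big(\{t:r_t>H\text{ or }s_t>T^2\}\cup\{T\}\big).
\]

\emph{Step 1: with high probability, success can occur only by time $t_*$.} The least singular value of a $d'\times T$ standard Gaussian matrix with $d'\ge T$ is at least $\sqrt{d'}-\sqrt T-x$, except with probability $e^{-x^2/2}$ \cite[Theorem~II.13]{ds}. Take $d'=d-2$ and $x=\sqrt d/4$. With probability $1-O(1/T)$,
\begin{equation}\label{eq:singular}
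\Big\|\sum_{t<T}z_t\n^y_t\Big\|\ge\frac\nu2\Big(\sum_{t<T}z_t^2\Big)^{1/2}\qquad\text{for all real }z_0,\dots,z_{T-1}.
\end{equation}
By Markov's inequality, with probability $1-o(1)$ we also have
\[
\sum_{t<T}\Big(Y_t+\|\n_t\|+\frac bm\sum_i|R^i_t|\Big)\le T^{3/2}.
\]
Suppose that both events hold and that $r_t<1$ for some $t\le T$. By \eqref{eq:always}, $\|\sum_{k<t}s_k\n^y_k\|\le1+T^{3/2}$. So \eqref{eq:singular} gives $s_k\le T^2$ for all $k<t$. Using \eqref{eq:always} again, $r_k\le T^{7/2}\le H$ for all $k\le t$. Hence $t\le t_*$. By \eqref{eq:stationary}, it remains to prove
\begin{equation}\label{eq:goal}
\Prb\Big(\max_{t\le t_*}u_t\ge4N\Big)=o(1).
\end{equation}

\emph{Step 2: concentration on all intervals.} For an interval $I\subseteq[0,t_*)$ of rounds, let $S_I=(\sum_{t\in I}s_t^2)^{1/2}\le T^{5/2}$. Let $W_t$ be either of the martingale differences
\[
\one\{t<t_*\}\big(\dd^v_t-\E_t\dd^v_t+s_t\n^v_t\big)\qquad\text{or}\qquad
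\one\{t<t_*\}\,a\big(\|\dd^y_t\|-\E_t\|\dd^y_t\|\big).
\]
By \eqref{eq:always} and \eqref{eq:perp}, each is obtained by centering a variable whose conditional sub-Gaussian norm is $O(s_t)$. Any such variable satisfies $\E_te^{zW_t}\le e^{O(z^2s_t^2)}$ for all real $z$ \cite[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}. For a fixed interval $I$ and $z>0$, Markov's inequality for the corresponding exponential supermartingale gives
\[
\sum_{t\in I}W_t\le\frac{4\ln T}z+O\Big(z\sum_{t\in I}s_t^2\Big)
\]
except with probability $T^{-4}$. Take a union bound over all intervals and over $z=2^{-j}\sqrt\ell$ for integers $0\le j\le3\log_2T$. With probability $1-O(1/T)$, both sequences satisfy
\begin{equation}\label{eq:conc}
\sum_{t\in I}W_t\lesssim\sqrt\ell\,(1+S_I)\qquad\text{for every interval }I\subseteq[0,t_*).
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:singular} and \eqref{eq:conc} hold.

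\emph{Step 3: step sizes are bounded by net displacement.} We claim that on $\mathcal G$, every interval $I=[t_1,t_2)\subseteq[0,t_*)$ of at most $T_0$ rounds satisfies
\begin{equation}\label{eq:window}
\Lambda:=\sum_{t\in I}\gamma_t\kappa_t\ \le\ V:=1+\|\ze_{t_2}-\ze_{t_1}\| .
\end{equation}
Let $\Lambda_-$ be the part of $\Lambda$ from rounds with $C_t\le M/2$. Applying \eqref{eq:singular}, \eqref{eq:perp} and \eqref{eq:conc} to the displacement of $\y$ gives
\[
S_I\lesssim V+\sum_{t\in I}\|\dd^y_t\|\lesssim V+\Lambda+\frac{\sqrt\ell}a(1+S_I).
\]
Since $\sqrt\ell/a=o(1)$, we get $S_I\lesssim V+\Lambda$. Applying Lemma~\ref{lem:drift} and \eqref{eq:conc} to the displacement of $v$ gives
\[
K\Lambda_-\lesssim V+\Lambda+\sqrt\ell\,(1+S_I)\lesssim\sqrt\ell\,(V+\Lambda).
\]
The remaining rounds have $\gamma_t\le2s_t/M$. By the Cauchy--Schwarz inequality,
\[
\Lambda-\Lambda_-\le\frac{2\sqrt{T_0}}M\,S_I\lesssim\ell^{-1/20}(V+\Lambda).
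\]
Adding the last two bounds shows that $\Lambda\le o(1)(V+\Lambda)$, which proves \eqref{eq:window}.

\emph{Step 4: counting treads.} Work on $\mathcal G$, and take a window of at most $T_0$ consecutive rounds before $t_*$. For $x\ge1$, apply \eqref{eq:window} between the first and last rounds of the window that have $1+r_t\le x$. This shows that the sum of $\gamma_t\kappa_t$ over all such rounds is at most $2x$. Hence the rounds with $2^{j-1}\le1+r_t<2^j$ contribute at most $4$ to the window's sum of $\gamma_t\kappa_t/(1+r_t)$. The rounds with $1+r_t\ge T_0$ contribute at most $1$ in total. So each window contributes $O(\ell)$.

Outside $\mathcal G$, an event of probability $O(1/T)$, the sum over all rounds is at most $T$. Therefore
\[
\E\sum_{t<t_*}\frac{\gamma_t\kappa_t}{1+r_t}\lesssim\Big(1+\frac T{T_0}\Big)\ell .
\]
Now sum Lemma~\ref{lem:potential} up to the earlier of $t_*$ and the first time that $u_t\ge4N$. Since $s_t\le T^2$ and $d\ge T^6$, its last term sums to $O(1)$. Because $U\ge0$ everywhere and $U\ge N$ on $[4N,\infty)$,
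\[
\Prb\Big(\max_{t\le t_*}u_t\ge4N\Big)\lesssim\frac{1+K\ell\,(1+T/T_0)}N\lesssim\ell^{-2/5}+\ell^{-1/10}=o(1).
\]
This is \eqref{eq:goal}. None of the estimates depends on the policy, so the theorem follows. \qed

\end{document}
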